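# Estimation and Control under Discounted Criterion with Measurable Costs and Approximable Optimal Actions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let a controlled system with Borel state and action spaces move according to

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots,\tag{1}$$

where $F$ and the law of the i.i.d. disturbances $\xi_t$ are known. At stage $t$ the controller pays $\bar c(x_t,a_t,\eta_t)$ and then observes $\eta_t$. The variables $\eta_t$ are i.i.d. with an unknown distribution $\theta$ and are independent of $\{\xi_t\}$. One seeks a policy, not depending on $\theta$, whose expected discounted cost from stage $n$ onward approaches the optimal cost from $x_n$.

Hilgert & Minjárez-Sosa (2009, Theorem 3.1) construct such a policy under semicontinuity and moment conditions in two cases: when $\theta$ has a density, and when the normalized costs are equicontinuous in $\eta$. In both cases the mean cost can be estimated uniformly over all states and actions. They give no rate.

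Here we dispense with uniform estimation. The difficulty is that $x_n$ depends on the observations through the earlier actions, so the controller can steer the system to states where its own estimate is wrong. We assume that the cost is measurable and dominated by a function satisfying a first-moment drift inequality. The results are as follows.

- If there are at most $K$ actions in each state, one deterministic policy is asymptotically discount optimal for **every** $\theta$. No density or continuity is needed.
- Under the same hypothesis, a randomized policy has loss $O\big((1+\log K)\,n^{-1/2}\log^{9/2}n\big)$ at stage $n$, uniformly in $\theta$. The exponent $1/2$ is best possible.
- For arbitrary action sets, the deterministic result holds whenever a given sequence of stationary policies supplies nearly optimal actions, uniformly in the state. This condition covers both cases of Hilgert & Minjárez-Sosa. The randomized policy has a general bound in terms of the mass that a reference kernel gives to nearly optimal actions.
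- Their empirical policy can fail with two actions, and their standing assumptions alone do not guarantee that any policy works for all $\theta$.

Section 2 sets up the problem and reviews earlier work. Section 3 states and proves the results. Section 4 comments on their scope.

**Remark 1.1** *We write $\mu g=\int g\,d\mu$, with the same notation for kernels, and $\mathrm{KL}$ for relative entropy. The letter $C$ denotes constants depending only on the numbers $\alpha,\beta,b$ introduced below.*

## 2. Adaptive stochastic optimal control problems

### 2.1 Markov control models

The model is $(X,A,\{A(x)\},Q,S,\theta,\bar c)$. The spaces $X,A,S$ are Borel, each $A(x)$ is nonempty, and $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel. The transition law $Q$ is any stochastic kernel on $X$ given $\mathbb K$, realized as in (1) with a measurable $F$. The cost $\bar c:\mathbb K\times S\to[0,\infty)$ is Borel, and $c_\theta(x,a)=\int\bar c(x,a,s)\,\theta(ds)$.

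### 2.2 Admissible policies

Let $h_t=(x_0,a_0,\eta_0,\dots,x_{t-1},a_{t-1},\eta_{t-1},x_t)$. A *deterministic* policy chooses $a_t=\pi_t(h_t)\in A(x_t)$ measurably. A *randomized* policy may also use a uniform random variable independent of $\{\xi_t,\eta_t\}$. The set of Borel maps $f$ with $f(x)\in A(x)$ is denoted by $\mathbb F$. A *reference kernel* is a stochastic kernel $\kappa(da|x)$ with $\kappa(A(x)|x)=1$.

### 2.3 Discounted criterion

Fix $\alpha\in(0,1)$ and put

$$V^{(n)}(\pi,x)=E_x^\pi\sum_{t\ge n}\alpha^{t-n}c_\theta(x_t,a_t),\qquad V=V^{(0)}.$$

Let $V^*_\theta$ be the infimum of $V$ over all universally measurable randomized policies for known $\theta$.

**Definition 2.1** (Schäl, 1987) *A policy $\pi$ is asymptotically discount optimal for $\theta$ if $V^{(n)}(\pi,x)-E_x^\pi V_\theta^*(x_n)\to0$ for every $x$.*

### 2.4 Assumptions and earlier work

**Assumption 2.2** *There are a Borel function $W\ge1$ and constants $\beta\in(0,1)$, $b<\infty$ such that $\bar c(x,a,s)\le W(x)$ and $QW(x,a)\le\beta W(x)+b$.*

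This follows from parts (b) and (c) of Assumption 2.3 of Hilgert & Minjárez-Sosa (2009). Put $\gamma=(1+\alpha)/2$. After adding $\alpha b/(\gamma-\alpha)$ to $W$ and enlarging $b$, we may and do assume

$$\alpha\,QW(x,a)\le\gamma W(x).\tag{2}$$

Hence $0\le V_\theta^*\le W/(1-\gamma)$. For nonnegative Borel costs, $V_\theta^*$ is universally measurable and satisfies the optimality equation (Bertsekas & Shreve, 1978, Corollary 9.4.1 and Proposition 9.8). That is, the discrepancy function

$$\Phi_\theta(x,a)=c_\theta(x,a)+\alpha QV_\theta^*(x,a)-V_\theta^*(x)$$

has infimum zero over $A(x)$. We write $\phi_\theta=\Phi_\theta/W$, so that $0\le\phi_\theta\le1/(1-\gamma)$. Telescoping gives

$$V^{(n)}(\pi,x)-E_x^\pi V_\theta^*(x_n)=\sum_{t\ge n}\alpha^{t-n}E_x^\pi\Phi_\theta(x_t,a_t).\tag{3}$$

Thus asymptotic discount optimality is equivalent to $E_x^\pi\Phi_\theta(x_n,a_n)\to0$.

The principle of estimation and control goes back to Kurano (1972) and Mandl (1974). For an unknown disturbance law on Borel spaces, it was developed with density estimators by Gordienko & Minjárez-Sosa (1998) and with empirical distributions by Hilgert & Minjárez-Sosa (2006). Kara, Raginsky & Yüksel (2020) treat empirical learning for the average cost under continuity and ergodicity conditions. Pla et al. (2026) obtain root-$n$ accuracy with exogenous inputs, for finitely many states and offline samples. We know of no earlier result for merely measurable costs and arbitrary $\theta$ along the controlled trajectory.

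Our tools come from adaptive data analysis, in which each question put to a sample depends on the earlier answers (Dwork et al., 2015; Bassily et al., 2016). We use stability in relative entropy, as do Feldman & Steinke (2018) and Blanc (2023), and the exponential selection rule of McSherry & Talwar (2007).

The closest work in method is Gribelyuk et al. (2026). They estimate the means of $k$ adaptively chosen functions on a finite domain to accuracy $\epsilon$ from $\tilde O(\sqrt k/\epsilon+1/\epsilon^2)$ observations. **The hierarchy of reweighted samples in Subsection 3.3, with its coupled corrections and joint potential, is their idea.** Their theorem does not directly cover our problem, since one control decision depends nonlinearly on the mean costs at infinitely many future states. We handle this by drawing the corrections from an exponentially tilted occupation measure, and by showing that one exponential moment under that measure controls the decision (Lemma 3.3). We prove the required properties of the hierarchy in full.

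## 3. Adaptive control with a poorly known, measurable cost

We say that a sequence $\{f_j\}\subset\mathbb F$ *approximates* $\theta$ if

$$\lim_{K\to\infty}\ \sup_{x\in X}\ \min_{j\le K}\phi_\theta(x,f_j(x))=0.\tag{4}$$

For a reference kernel $\kappa$, define

$$H_\theta(\epsilon)=\sup_x\big[-\log\kappa(\{a:\phi_\theta(x,a)\le\epsilon\}\,|\,x)\big],\qquad R_\theta(r)=\inf_{\epsilon\ge0}\{\epsilon+r(1+H_\theta(\epsilon))\}.$$

The function $R_\theta$ is nondecreasing, $R_\theta(r)\ge r$, and $R_\theta(tr)\le tR_\theta(r)$ for $t\ge1$. If (4) holds and $\kappa(\cdot|x)=\sum_j2^{-j}\delta_{f_j(x)}$, then $R_\theta(r)\to0$ as $r\to0$.

**Theorem 3.1** *Suppose Assumption 2.2 holds.*

*a) For every sequence $\{f_j\}\subset\mathbb F$ there is a deterministic policy $\hat\pi$ that is asymptotically discount optimal for every $\theta$ approximated by $\{f_j\}$.*

*b) For every reference kernel $\kappa$ there is a randomized policy $\tilde\pi$ such that, for all $\theta$, $x$ and $n\ge2$,*

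$$0\le V^{(n)}(\tilde\pi,x)-E_x^{\tilde\pi}V_\theta^*(x_n)\le C\,W(x)\,R_\theta(r_n),\qquad r_n=\frac{\log^{9/2}n}{\sqrt n}.\tag{5}$$

*Moreover, almost surely, $\phi_\theta(x_n,a_n)\le CR_\theta(r_n)$ for all large $n$.*

*c) For every reference kernel $\kappa$ there are stationary randomized policies $\sigma_n$, computed from $\eta_0,\dots,\eta_{n-1}$, such that for all $\theta$ and $x$,*

$$E\,V(\sigma_n,x)-V_\theta^*(x)\le C\,W(x)R_\theta(n^{-1/2}).$$

**Corollary 3.2** *Suppose Assumption 2.2 holds.*

*a) If $|A(x)|\le K$ for all $x$, one deterministic policy is asymptotically discount optimal for all $\theta$, and (5) holds with $R_\theta(r_n)$ replaced by $(1+\log K)r_n$.*

*b) Let $A(x)=[0,1]^d$, and suppose that for some $C_0$*

$$\sup_s|\bar c(x,a,s)-\bar c(x,a',s)|+\int W\,d|Q(\cdot|x,a)-Q(\cdot|x,a')|\le C_0W(x)|a-a'|.$$

*Then one deterministic policy is asymptotically discount optimal for all $\theta$, and the bound (5) can be made $O(W(x)n^{-1/2}\log^{11/2}n)$, uniformly in $\theta$.*

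*c) Suppose every $\theta$ admits an optimal policy in $\mathbb F$, as in Proposition 2.5 of Hilgert & Minjárez-Sosa (2009). If $S=\mathbb R^d$, one deterministic policy is asymptotically discount optimal for all $\theta$ having a density. If $\{\bar c(x,a,\cdot)/W(x)\}$ is equicontinuous on $S$, one deterministic policy is so for all $\theta$.*

Part (c) of the corollary recovers both cases of their Theorem 3.1(a). In the proofs we drop the subscript $\theta$.

### 3.1 Preliminaries

For $z=(x,a)$ put

$$g_z(s)=\frac{\bar c(x,a,s)}{W(x)}\in[0,1],\qquad \bar Q(dy|z)=\frac{\alpha W(y)Q(dy|z)}{\gamma W(x)},\qquad v=\frac{V^*}{W}.$$

By (2), $\bar Q$ has mass at most one. Send the missing mass to an added absorbing state with one action, at which $g=v=\phi=0$. Then

$$v(x)+\phi(z)=\theta g_z+\gamma\bar Qv(z).\tag{6}$$

Fix $\kappa$. Let $z_0,z_1,\dots$ be the state-action chain started at $x$, with actions drawn from $\kappa$ and transitions from $\bar Q$. Its occupation measure

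$$\nu_x=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(z_t)$$

is a probability measure known to the controller.

Given $\rho>0$ and a finite measure $\mu$ on $S$, let $u$ be the unique bounded solution of the entropy-regularized optimality equation (see Geist et al., 2019)

$$u=-\rho^{-1}\log\kappa(e^{-\rho q}),\qquad q(z)=\mu g_z+\gamma\bar Qu(z).$$

It exists by contraction, and value iteration shows that it is jointly measurable in $x$ and $\mu$. Define

$$\sigma_\mu(da|x)=e^{\rho(u(x)-q(x,a))}\kappa(da|x),\qquad \Delta_\mu(z)=|\mu g_z-\theta g_z|,$$

$$I_\mu(x)=\int e^{\rho\Delta_\mu/(1-\gamma)}\,d\nu_x,\qquad B=\inf_{\epsilon\ge0}\frac{\rho\epsilon+2H(\epsilon)}{1-\gamma}.$$

Note that $B/\rho\le CR(1/\rho)$.

**Lemma 3.3** *a) $\int e^{\rho\phi(x,a)}\sigma_\mu(da|x)\le e^BI_\mu(x)^2$.*

*b) $V(\sigma_\mu,x)-V^*(x)\le W(x)\,(B+2\log I_\mu(x))/\rho$.*

*c) If $\sup_z|\mu g_z-\mu'g_z|\le t$, the log-densities of $\sigma_\mu$ and $\sigma_{\mu'}$ with respect to $\kappa$ differ by at most $2\rho t/(1-\gamma)$.*

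*d) If $\mu$ is the empirical distribution of $m$ independent draws from $\theta$, then $E\int e^{t\Delta_\mu}d\nu_x\le2e^{t^2/(8m)}$ for all $x$ and $t>0$.*

**Proof.** Let $w$ be the bounded solution of

$$w=\rho^{-1}\log\kappa(e^{\rho\bar w}),\qquad \bar w=\Delta_\mu+\gamma\bar Qw.$$

Convexity of the exponential gives

$$e^{\rho w}\le(1-\gamma)\,\kappa\big(e^{\rho\Delta_\mu/(1-\gamma)}\big)+\gamma\,\kappa\bar Q(e^{\rho w}).$$

Iterating, we obtain $e^{\rho w}\le I_\mu$.

Put $s_1=\sup(v-w-u)$ and $s_2=\sup(u-v-w)$. By (6),

$$v+\phi-\bar w-\gamma s_1\le q\le v+\phi+\bar w+\gamma s_2.\tag{7}$$

Since $\phi\ge0$, the left inequality gives $u\ge v-w-\gamma s_1$. Hence $s_1\le\gamma s_1$, so $s_1\le0$.

To bound $s_2$ we use the entropy inequality

$$p(\chi)\le\log\kappa(e^\chi)+\mathrm{KL}(p\|\kappa).\tag{8}$$

For $H(\epsilon)<\infty$, let $p$ be $\kappa(\cdot|x)$ conditioned on $\{\phi\le\epsilon\}$, so that $\mathrm{KL}(p\|\kappa)\le H(\epsilon)$. Apply (8) to $\chi=-\rho q$ and to $\chi=\rho\bar w$. Together with (7), this gives

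$$u\le p(q)+H(\epsilon)/\rho\le v+\epsilon+w+2H(\epsilon)/\rho+\gamma s_2.$$

Therefore $s_2\le B/\rho$, that is, $u\le v+w+B/\rho$.

a) By (7) and $s_1\le0$, we have $\phi-q\le\bar w-v$. The integral is thus at most $e^{\rho(u-v+w)}\le e^{B+2\rho w}$.

b) We have $\sigma_\mu q=u-\mathrm{KL}(\sigma_\mu\|\kappa)/\rho$, while (8) gives $\sigma_\mu\bar w\le w+\mathrm{KL}(\sigma_\mu\|\kappa)/\rho$. Consequently

$$\sigma_\mu[\theta g+\gamma\bar Q(u+w)]\le\sigma_\mu(q+\bar w)\le u+w.$$

Iteration yields $V(\sigma_\mu,\cdot)/W\le u+w\le v+2w+B/\rho$.

c) By contraction, both $u$ and $q$ change by at most $t/(1-\gamma)$.

d) Apply Hoeffding's lemma for each $z$ and each sign, then integrate. ∎

**Lemma 3.4** *Let $p,p'$ be probability measures with $dp'/dp$ proportional to $e^\chi$, where $|\chi|\le\delta1_{\mathcal E}$ and $\delta\le1$. Then $\mathrm{KL}(p\|p')\le\delta^2p(\mathcal E)$.*

**Proof.** We have $\mathrm{KL}(p\|p')=\log p(e^\chi)-p(\chi)\le p(e^\chi-1-\chi)\le p(\chi^2)$. ∎

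Our probability estimates will remain valid if the states are generated by *arbitrary* kernels $Q_0,Q_1,\dots$, while the controller still computes with $Q$. The next lemma uses this to treat unbounded costs without higher moments.

**Lemma 3.5** *Fix a policy, an initial state $x$, and an event $\mathcal E$ determined by $(x_n,a_n)$. If $\Pr(\mathcal E)\le\epsilon$ for every choice of the kernels $Q_t$, then under the true dynamics*

$$E[W(x_n)1_{\mathcal E}]\le C\,W(x)\,\epsilon.$$

*In particular, $EW(x_n)\le CW(x)$.*

**Proof.** For $t\le n$ put $W_t=\beta^{n-t}W+b(1-\beta^{n-t})/(1-\beta)$. Then $W_n=W$ and $QW_{t+1}\le W_t$. Let $\tilde E$ refer to the kernels $Q_t(dy|z)=W_{t+1}(y)Q(dy|z)/QW_{t+1}(z)$. Then

$$E[W(x_n)1_{\mathcal E}]=\tilde E\Big[W(x_n)1_{\mathcal E}\prod_{t<n}\frac{QW_{t+1}(x_t,a_t)}{W_{t+1}(x_{t+1})}\Big]\le W_0(x)\,\tilde E1_{\mathcal E}.\qquad∎$$

Both policies work in blocks. Put $k=2^\ell$. *Block $\ell$* consists of the stages $k\le t<2k$, and uses only the observations $\eta_i$ with $k/2\le i<k$. No earlier block uses these observations, so they are independent of $x_k$.

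### 3.2 A deterministic policy: proof of Theorem 3.1(a)

Use $f_1$ before stage $4$. In block $\ell\ge2$, take $\rho=\sqrt\ell$ and $\kappa(\cdot|x)=\ell^{-1}\sum_{j\le\ell}\delta_{f_j(x)}$. Let $\mu$ be the empirical distribution of the $\eta_i$ with $k/2\le i<3k/4$. Then $\sigma_\mu$ selects $f_j(x)$ with probability

$$p_j(x)=\ell^{-1}e^{\rho(u(x)-q(x,f_j(x)))}.$$

The remaining observations, with $3k/4\le i<k$, take the place of a random device. This follows Elias (1972) and the interval algorithm of Han & Hoshi (1997). Identify $S$ with a Borel subset of $\mathbb R$, and let $N$ be the number of values that occur exactly once among these observations. The policy $\hat\pi$ is as follows.

- Suppose $N\ge k/\sqrt\ell$. The relative order of these $N$ values is a permutation. Let $r\in\{0,\dots,N!-1\}$ be its lexicographic rank, and put $U=r/N!$. Start from the interval $[0,1)$. At stage $t$, split the current interval into consecutive half-open pieces of relative lengths $p_1(x_t),\dots,p_\ell(x_t)$. If piece $j$ contains $U$, retain that piece and use $f_j(x_t)$.
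- Suppose $N<k/\sqrt\ell$. Use $f_j(x_t)$ for the first $j$ that maximizes $p_j(x_t)$.

Assume (4), and put $\epsilon_\ell=\sup_x\min_{j\le\ell}\phi(x,f_j(x))$. Then $H(\epsilon_\ell)\le\log\ell$, so $B/\rho\to0$. All the limits below are uniform in the stage $t$ of the block and in the kernels $Q_t$.

*Step 1: an ideal process.* Suppose first that the actions in the block are drawn from $\sigma_\mu$. Divide the sample defining $\mu$ into groups of size $m=2^{\lfloor\ell/3\rfloor}$, with empirical distributions $\mu^i$. By convexity, $I_\mu$ is at most the average of the $I_{\mu^i}$.

Replace group $i$ by an independent copy. Each $\mu g_z$ changes by at most $4m/k$. By Lemmas 3.3(c) and 3.4 and the chain rule, the relative entropy between the two laws of the trajectory, given the samples, is at most

$$Ck(\rho m/k)^2\le C\ell k^{-1/3}$$

for large $\ell$. After the replacement, $x_t$ is independent of $\mu^i$. Since $I_{\mu^i}\le e^{\rho/(1-\gamma)}$, Pinsker's inequality and Lemma 3.3(d) give, for large $\ell$,

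$$EI_{\mu^i}(x_t)\le2e^{C\ell/m}+Ce^{\sqrt\ell/(1-\gamma)}\sqrt\ell\,2^{-\ell/6}\le3.$$

Lemma 3.3(a) and Jensen's inequality now yield $Ee^{\rho\phi(x_t,a_t)/2}\le3e^{B/2}$. Hence $E\phi(x_t,a_t)\le(B+2\log3)/\rho\to0$ for the ideal process.

*Step 2: large $N$.* Given $N\ge k/\sqrt\ell$, exchangeability makes $U$ uniform on its grid. It is also independent of $\mu$, $x_k$ and the transition noise. Fix these last three objects. The sequence of indices used in the block is then a function of $U$ with at most $\ell^k$ level sets. These sets are intervals, and their lengths are the probabilities under the ideal process.

The grid probability of an interval differs from its length by at most $1/N!$. The actual and ideal laws therefore differ in total variation by at most $\ell^k/N!$. This tends to zero, because $\log N!\ge k\sqrt\ell/2$ for large $\ell$.

*Step 3: small $N$.* If $\theta$ has a nonatomic part of mass $p>0$, then $N$ dominates a binomial variable with parameters $k/4$ and $p$. In that case $\Pr(N<k/\sqrt\ell)\to0$.

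If $\theta$ is purely atomic, then $\mu\to\theta$ in total variation, so $\sup_z\Delta_\mu(z)\to0$ in probability. A maximizing index has $p_j\ge1/\ell$. On $\{N<k/\sqrt\ell\}$, Lemma 3.3(a) therefore gives

$$\phi(x_t,a_t)\le\frac{B+\log\ell}{\rho}+\frac{2\sup_z\Delta_\mu(z)}{1-\gamma},$$

and the right side tends to zero in probability.

The three steps show that $\Pr(\phi(x_t,a_t)>\epsilon)\to0$ for every $\epsilon>0$, uniformly in the kernels. As $\phi$ is bounded, Lemma 3.5 gives $\limsup_tE\Phi(x_t,a_t)\le CW(x)\epsilon$. The assertion follows from (3). ∎

### 3.3 A randomized policy

For block $\ell$ set

$$L=2\ell,\quad m=\Big\lfloor\frac{k}{2\ell(L+1)}\Big\rfloor,\quad\lambda=\frac{m}{16\sqrt{k\ell}},\quad\tau=\frac{8\ell}{\lambda},\quad\rho=\frac{(1-\gamma)\lambda}{L+1}.\tag{9}$$

There is an absolute constant $\ell_0$ such that $m\ge1$ and $\tau\le1$ for all $\ell\ge\ell_0$. Before block $\ell_0$, draw the actions from $\kappa$.

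In each later block, form from the available observations $\ell$ disjoint batches, each consisting of $L+1$ groups of size $m$. A *run* uses one batch, whose groups have empirical distributions $\theta_0,\dots,\theta_L$. It maintains functions $G_0,\dots,G_L$ on $S$, initially zero, and the measures

$$\mu_j(ds)=(1+\tanh G_j(s))\,\theta_j(ds).$$

A *test* is a triple $\omega=(j,z,\varsigma)$, where $0\le j<L$, $z$ is a state-action pair, and $\varsigma=\pm1$. Its value is

$$D(\omega)=\varsigma(\mu_jg_z-\mu_{j+1}g_z)\in[-2,2].$$

Let $\Lambda_x$ be the product of $\nu_x$ in $z$ with counting measure in $j$ and $\varsigma$. At the current state $x$, a *move* draws either an action or a test from the probability measure

$$\frac{\sigma_{\mu_0}(da|x)+e^{\lambda(D(\omega)-\tau)}\Lambda_x(d\omega)}{1+Z},\qquad Z=\int e^{\lambda(D-\tau)}d\Lambda_x.\tag{10}$$

If an action is drawn, it is applied and the system advances one stage. If a test $(j,z,\varsigma)$ is drawn, time does not advance, and we make a *correction at level $j$*:

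$$G_j\leftarrow G_j-\frac\tau3\varsigma g_z,\qquad G_{j+1}\leftarrow G_{j+1}+\frac\tau6\varsigma g_z.\tag{11}$$

The run stops when the block ends or when it has made $k$ corrections. In the second case it is *exhausted*, and a new run starts with the next batch. If all $\ell$ runs are exhausted, $\kappa$ is used for the rest of the block. This defines $\tilde\pi$.

A run has at most $2k$ moves. Its *transcript* is the list of its states and moves. Each function $G_j$ is determined by the transcript alone. The next two lemmas hold for arbitrary kernels $Q_t$, conditionally on the states and moves preceding the run. Its batch is independent of those states and moves.

**Lemma 3.6** *Let $M_j$ be the number of corrections at level $j$ in a run. Then $M:=E\sum_{j<L}2^jM_j\le k/100$.*

**Proof.** Put $\psi(y)=y+\log\cosh y$, so that $\psi'=1+\tanh$ and $0\le\psi''\le1$. We bound from both sides the expected final value of

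$$\Psi=\sum_{j=0}^L2^j\,\theta_j\psi(G_j),$$

which starts at zero.

*Upper bound.* By Taylor's formula, a correction at level $j$ changes $\Psi$ by at most $2^j(-\tau D/3+\tau^2/12)$. This is at most $-2^j\tau^2/12$ if $D\ge\tau/2$, and at most $2^j(1-\tau^2/12)$ in every case. By (10), a given move is a correction at level $j$ with $D<\tau/2$ with probability at most $2e^{-\lambda\tau/2}\le2k^{-4}$. Summing over moves and levels, and using $2^L=k^2$, gives

$$E\Psi\le-\tau^2M/12+4/k.\tag{12}$$

*Lower bound.* Rule (11) preserves the identity $\sum_j2^jG_j=0$. Therefore

$$-\Psi=\sum_j2^j\,[\theta G_j-\theta_j\psi(G_j)].\tag{13}$$

Fix $j$. Let $\eta$ be the first observation in group $j$, and let $\eta'$ be an independent copy. Given the batch and $\eta'$, let $p$ be the law of the transcript, and let $p'$ be its law when $\eta'$ replaces $\eta$. Put $r=dp'/dp$ and $y=G_j(\eta)$, with $G_j$ evaluated at the end of the run. Then $|y|\le k$.

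Symmetry within the group gives $E\theta_j\psi(G_j)=E\,p(\psi(y))$. Since $p'$ does not depend on $\eta$, we also have $E\theta G_j=E\,p'(y)$. Thus

$$E[\theta G_j-\theta_j\psi(G_j)]=E\,p\big((r-1)y-\log\cosh y\big).\tag{14}$$

For $|t|\le1$,

$$\sup_y(ty-\log\cosh y)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)\le t^2.$$

So for $r\le2$ the integrand in (14) is at most $(r-1)^2\le6(\sqrt r-1)^2$. For $r>2$, the inequality $\log\cosh y\ge|y|-\log2$ bounds it by $kr+\log2\le kr+6(\sqrt r-1)^2$. Moreover $p((\sqrt r-1)^2)\le\mathrm{KL}(p\|p')$. Hence (14) is at most

$$E\,[\,6\,\mathrm{KL}(p\|p')+k\,p'(r>2)\,].\tag{15}$$

Put $\delta=2\lambda/m$, so that $k\delta^2=1/(64\ell)$. For a fixed past transcript, replacing $\eta$ changes each $\mu_jg_z$ by at most $2/m$. The logarithm of the unnormalized density in (10) therefore changes by at most $\delta$ on tests at levels $j-1$ and $j$. If $j=0$, it also changes by at most $\delta$ on actions, by Lemma 3.3(c). It is unchanged elsewhere, and the state transitions contribute no likelihood ratio.

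Let $N_j$ count the moves of the affected types. Lemma 3.4 and the chain rule give

$$\mathrm{KL}(p\|p')\le\delta^2p(N_j),\qquad\text{where}\qquad\sum_j2^jN_j\le k+3\sum_j2^jM_j.$$

Under $p'$, the variable $\log r$ is a sum of at most $2k$ increments. Each has conditional mean at most $\delta^2$, by Lemma 3.4, and conditional range of length at most $2\delta$. Since $2k\delta^2\le\log2-1/2$, the Azuma–Hoeffding inequality yields

$$p'(r>2)\le\exp\big(-1/(16k\delta^2)\big)=e^{-4\ell}\le k^{-4}.$$

Substituting in (13)–(15), we obtain $-E\Psi\le6\delta^2(k+3M)+2/k$. Together with (12), this gives

$$\frac{\tau^2}{12}M\le\frac{k+3M}{10k}+\frac6k.$$

Finally, $m\le k$ implies $\tau\ge128/\sqrt k$, and so $M\le k/100$. ∎

**Lemma 3.7** *With probability at least $1-7/k$, every action of a run satisfies $\rho\,\phi(x_t,a_t)\le B+22\ell$.*

**Proof.** We exclude four events.

(i) *$M_{L-1}\ge1$.* By Lemma 3.6, this has probability at most $1/k$. Outside this event, $\mu_L=\theta_L$ throughout the run.

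(ii) *$M_{L-1}=0$, and a move is made at a state $x$ with $\int e^{\lambda\Delta_{\theta_L}}d\nu_x>k^2$.* Consider the modified run in which the tests at level $L-1$ are deleted from (10). Its transcript is independent of group $L$, and it makes moves at no more than $k$ stages. Since $\lambda^2\le m$, Lemma 3.3(d) and Markov's inequality bound the probability of the event by $3/k$ for the modified run.

Deleting tests only decreases $Z$. Hence, given the batch, the actual transcript law restricted to $\{M_{L-1}=0\}$ is dominated by the modified law. The bound $3/k$ therefore holds for the actual run.

(iii) *An action is drawn when $Z>k^2$.* By (10), this has probability at most $2k\cdot k^{-2}=2/k$.

(iv) *An action is drawn with $\rho\phi>B+2\log I_{\mu_0}(x)+2\ell$.* By Lemma 3.3(a), this has probability at most $ke^{-2\ell}\le1/k$.

Outside these events, whenever an action is drawn at a state $x$ we have, for every $j<L$,

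$$\int e^{\lambda|\mu_jg_z-\mu_{j+1}g_z|}\,\nu_x(dz)\le Ze^{\lambda\tau}\le e^{10\ell},\qquad\int e^{\lambda\Delta_{\mu_L}}d\nu_x\le e^{10\ell}.$$

The error $\Delta_{\mu_0}$ is at most the sum of the $L+1$ differences appearing here. Since $\rho/(1-\gamma)=\lambda/(L+1)$, convexity gives $I_{\mu_0}(x)\le e^{10\ell}$. Excluding (iv) then gives the claim. ∎

### 3.4 Proof of Theorem 3.1(b), (c) and Corollary 3.2

*Proof of Theorem 3.1(b).* By Lemma 3.6, each run is exhausted with conditional probability at most $1/100$. By Lemma 3.7, outside an event of probability at most

$$7\ell/k+100^{-\ell}\le8\ell/k,$$

all the actions of block $\ell$ satisfy $\phi\le(B+22\ell)/\rho$.

From (9), $1/\rho\le C\ell^{7/2}/\sqrt k$. Thus $(B+22\ell)/\rho\le CR(r_n)$ for $k\le n<2k$. The Borel–Cantelli lemma gives the almost sure assertion.

The probability bound holds for all kernels $Q_t$, so Lemma 3.5 gives

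$$E\Phi(x_n,a_n)\le CW(x)\,[R(r_n)+\ell/k]\le CW(x)R(r_n).$$

Enlarging $C$ covers the stages $2\le n<2^{\ell_0}$. Since $\sup_{t\ge n}r_t\le Cr_n$, inequality (5) follows from (3). ∎

*Proof of Theorem 3.1(c).* Take $\rho=\sqrt n$ and $\sigma_n=\sigma_\mu$, where $\mu$ is the empirical distribution of $\eta_0,\dots,\eta_{n-1}$. Lemma 3.3(d) gives $E\log I_\mu(x)\le C$. Now apply Lemma 3.3(b). ∎

*Proof of Corollary 3.2.* a) By the Lusin–Novikov theorem (Kechris, 1995, Theorem 18.10), a Borel set with countable sections is a countable union of Borel graphs. Hence $A(x)=\{f_1(x),\dots,f_K(x)\}$ for some $f_j\in\mathbb F$, with repetitions allowed. These approximate every $\theta$. The uniform mixture $\kappa$ has $H(0)\le\log K$.

b) The function $\phi(x,\cdot)$ has infimum zero and Lipschitz constant $C_0/(1-\gamma)$. A dense sequence of constant policies therefore satisfies (4). For Lebesgue measure $\kappa$, we have $H(1/n)=O(\log n)$ uniformly in $\theta$.

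c) Put $\|\theta-\theta'\|=\sup_z|\theta g_z-\theta'g_z|$. Contraction and (6) give

$$|\phi_\theta-\phi_{\theta'}|\le2\|\theta-\theta'\|/(1-\gamma).$$

So if $\{\theta^j\}$ is dense in a family of distributions for this seminorm, and $f_j$ is optimal for $\theta^j$, then $\{f_j\}$ approximates every member of the family.

For densities, such a sequence exists because $L^1(\mathbb R^d)$ is separable. In the equicontinuous case, take any weakly dense sequence of probability measures on $S$. It suffices because weak convergence is uniform over uniformly bounded equicontinuous families of functions (Ranga Rao, 1962). ∎

### 3.5 Three limitations

The empirical policy of Hilgert & Minjárez-Sosa (2009) is defined by $V_0=0$ and

$$V_n=\min_a\,(c_n+\alpha QV_{n-1}),\qquad c_n(x,a)=\frac1n\sum_{i<n}\bar c(x,a,\eta_i),$$

with a minimizing action used at stage $n$. The three models below have costs in $[0,1]$ and satisfy their Assumption 2.3.

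**Proposition 3.8** *a) There are a model with two actions and a distribution $\theta$ for which this empirical policy is not asymptotically discount optimal.*

*b) There is a one-state model with compact $A$ such that, for every randomized policy, some $\theta$ has $\Phi_\theta(x_n,a_n)\ge1/2$ almost surely for all $n$.*

*c) There is a one-state model with two actions such that $\sup_\theta E\Phi_\theta(x_n,a_n)\ge1/(12\sqrt n)$ for every randomized policy and every $n\ge1$.*

**Proof.** a) We adapt the majority-vote overfitting construction (Dwork et al., 2015; Blum & Hardt, 2015). Let $A=\{-1,1\}$, and let $\theta$ be uniform on $S=\{-1,1\}^{\mathbb N}$. The state records the past actions: $x_n=(a_0,\dots,a_{n-1})$, starting from the empty word.

For odd $n$ put $\bar c(x_n,a,s)=(1-as(n))/2$. For even $n$, let $J_n$ be the set of odd integers in $[n/4,n/2)$, and put

$$Y(x_n,s)=\operatorname{sgn}\sum_{t\in J_n}a_ts(t),\qquad\bar c(x_n,1,s)=\frac{1-Y(x_n,s)}2,\qquad\bar c(x_n,-1,s)=0.48.$$

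The true mean costs depend only on the stage and the current action. In particular, $\Phi(x_n,1)=0.02$ for even $n$.

The value $V_{n-1}(x_{n+1})$ involves only the stages up to $2n-1$, whose costs do not depend on $a_n$. The empirical policy therefore minimizes $c_n(x_n,\cdot)$. At odd stages it chooses $a_t=\operatorname{sgn}\sum_{i<t}\eta_i(t)$.

Let $n$ be large and even. For $i<n/4$, the signs $a_t\eta_i(t)$, $t\in J_n$, are independent, with means

$$t^{-1}E\Big|\sum_{i'<t}\eta_{i'}(t)\Big|\ge(2t)^{-1/2}\ge n^{-1/2}.$$

Since $|J_n|\sim n/8$, stochastic comparison and the central limit theorem give

$$EY(x_n,\eta_i)\ge\Pr\big(|\mathcal N(0,1)|\le8^{-1/2}\big)-o(1)>0.27.$$

For the other $i<n$, the signs are independent with nonnegative means, so $EY(x_n,\eta_i)\ge0$.

The average $\bar Y=n^{-1}\sum_{i<n}Y(x_n,\eta_i)\le1$ thus has mean above $0.06$. It exceeds $0.04$ with probability at least $0.02$, and in that case the policy chooses $a_n=1$. Hence $E\Phi(x_n,a_n)\ge0.0004$ for all large even $n$.

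b) Let $A=\prod_{d\ge1}\{1,\dots,d\}$, and let $S$ consist of the sequences of sets $s(d)\subset\{1,\dots,d\}$. The cost is $0$ if $a(d)\in s(d)$ for all $d$, and $1$ otherwise. It is lower semicontinuous in $a$.

For $y\in A$, let $\theta^y$ make the $s(d)$ independent and uniform among the sets containing $y(d)$. Then action $y$ has mean cost $0$, and every other action has mean cost at least $1/2$.

Draw $y$ uniformly from $A$. Given $n$ observations, $y(d)$ is uniform on $\{1,\dots,d\}\cap\bigcap_{i<n}\eta_i(d)$, whose size is distributed as $1+\mathrm{Bin}(d-1,2^{-n})$. Thus

$$\Pr(a_n(d)=y(d))\le E\,\frac1{1+\mathrm{Bin}(d-1,2^{-n})}\le\frac{2^n}d.$$

Letting $d\to\infty$ gives $\Pr(a_n=y)=0$ for every $n$. Fubini's theorem supplies the required $y$.

c) Take $A=S=\{-1,1\}$ and $\bar c=(1-as)/2$. Consider the two distributions with means $\pm\delta$, where $\delta=1/(3\sqrt n)$. The relative entropy between their $n$-fold products is at most $3n\delta^2=1/3$, so their total variation distance is below $1/2$. Under one of them the wrong action has probability at least $1/4$, and its discrepancy is $\delta$. ∎

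## 4. Concluding remarks

Uniform estimation of the mean cost is not necessary for asymptotic discount optimality. With boundedly many actions, measurability and Assumption 2.2 suffice, and a randomized policy attains the minimax rate $n^{-1/2}$ up to logarithmic factors. Proposition 3.8 shows that the empirical policy had to be changed, and that with general action sets some additional condition is needed.

We do not claim that (4) is necessary or that the power of the logarithm is optimal. The rate along the trajectory is proved only for the randomized policy. Theorem 3.1(c) is a quantitative counterpart of Theorem 3.1(b) of Hilgert & Minjárez-Sosa (2009), but it makes no assertion about limit policies. Our policies evaluate integrals exactly, and we give no bound on their computational cost. Finally, the proofs use the fact that the observations reach the state only through the actions, so they do not cover an unknown transition law.
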